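# Global Aggregations in Semi-Decentralized Federated Learning: Gradient Diversity and the Price of Local Non-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated learning uses inexpensive device-to-device (D2D) communication inside clusters to avoid global aggregations. We determine how many aggregations are unavoidable. Following Lin et al., we assume that local losses are $\beta$-smooth, that only the global loss is $\mu$-strongly convex, and that cluster gradients differ from the global gradient by at most $\delta+\zeta\|w-w^*\|$. Let $\kappa=\beta/\mu$ and $G=(\delta+\zeta r)/(\mu r)$. For zero-respecting algorithms with unlimited local work, the optimal number of aggregations per halving of the distance $r$ to the optimum is $\Theta(\min\{G^2,\sqrt\kappa\})$. With convex cluster losses it is $\Theta(\min\{G,\sqrt\kappa\})$. A fourth-root law connects these cases. For $\rho$-weakly convex cluster losses, $O(G(1+\rho/\mu)^{1/4})$ aggregations suffice, and for large $\kappa$ the smaller of this and $G^2$ is optimal up to the square root of a logarithm. Without local convexity, we attain the optimal number of aggregations up to logarithms while using $\tilde O(\sqrt\kappa)$ cluster gradient evaluations per halving.

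**Index Terms.** Semi-decentralized federated learning, D2D communications, gradient diversity, communication complexity.

## I. Introduction

Training at the wireless edge involves two kinds of communication. Nearby devices can exchange models cheaply, whereas a global aggregation requires long-range uplinks from every cluster. The value of local cooperation therefore depends on how many aggregations it can replace.

### A. Gradient Diversity at the Wireless Edge

Lin et al. [1] proposed two timescale hybrid federated learning (`TT-HF`) for this setting. Their analysis has two distinctive features. It requires convexity only of the global loss. It also lets the diversity of the cluster gradients grow with the distance to the optimum, which admits linear regression.

They prove an $O(1/t)$ rate. With a fixed aggregation period of at least two, their bound after $K$ aggregations decays no faster than $\kappa^2\delta^2/(\mu K)$. This leaves open what the best algorithm can achieve, and what their two relaxations cost.

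We show that both have a polynomial cost. For large $\kappa$, the contribution of $\zeta$ to each halving of the error is as follows.

| Assumption on the clusters | Aggregations | Source |
|---|---|---|
| Hessians within $\zeta$ of the global Hessian | $(\zeta/\mu)^{1/2}$ | [4], [5] |
| Diversity of [1], convex losses | $\zeta/\mu$ | this paper |
| Diversity of [1], $\rho$-weakly convex losses, $\rho/\mu\le(\zeta/\mu)^4$ | $(\zeta/\mu)(1+\rho/\mu)^{1/4}$, up to a logarithm | this paper |
| The assumptions of [1] | $(\zeta/\mu)^2$ | this paper |

### B. Related Work

Later studies of semi-decentralized learning add gradient tracking [2] or compare broadcast rules [3]. They bound the error of particular methods.

Under Hessian similarity, the optimal number of rounds is known [4], [5]. Sharp rates for SCAFFOLD under that assumption appear in [6]. Hessian similarity implies the condition of [1] for a suitable $\delta$, and our results show that it is much stronger.

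For first-order heterogeneity, the algorithm-independent lower bounds of [7], [8] constrain gradients only at the optimum. The interpolation regime is studied in [9]. For convex Lipschitz local losses, the round complexity is given by [4], [10]. Our special case of convex clusters with $\zeta=0$ is close to those results. Dai and Yan [11] analyze federated methods when strong convexity holds on average. To our knowledge, the quadratic law, the lower bounds in $\zeta$, and the fourth-root law are new.

Our algorithms combine known tools: the accelerated proximal extragradient method [12], accelerated stochastic approximation [13], randomized debiasing [14], and recursive regularization [15]. Debiasing proximal points inside an accelerated method is due to Asi et al. [16]. Our lower bounds split a chain function [17] between two parties, as in [4]. One construction uses a smooth gate similar to that of [18].

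### C. Outline and Summary of Contributions

- We develop scale-wise hybrid federated learning (`SW-HF`), which chooses among three modes as the error shrinks (Sec. II), and bound its aggregations (Sec. III).
- We prove lower bounds that match up to constants under the assumptions of [1] and for convex clusters, and nearly match in between (Sec. IV).
- We show that few aggregations are compatible with an accelerated number of D2D rounds (Sec. V).

## II. System Model and Learning Methodology

### A. Edge Network System Model

The devices form $N$ clusters. Cluster $c$ contains a fraction $q_c$ of the devices and has a connected D2D graph of diameter at most $\Delta$. In a *global aggregation*, one device per cluster uploads a vector and the server broadcasts a vector. Our lower bounds hold even if all devices upload messages of any size.

Between aggregations, computation and D2D communication are unlimited. In particular, devices may use full local gradients. A cluster can evaluate the average of its gradients at a point in $2\Delta$ D2D rounds, using a spanning tree.

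We consider *zero-respecting* algorithms [7], [19]. Each cluster has a set of known coordinates, initially empty, and may form any vector supported on it. The set grows by the support of each received message, and of each local gradient evaluated at such a vector. The server uses only coordinates that it has received. All other choices are arbitrary and may be random. This class includes `TT-HF` started at zero, gradient tracking, momentum, and exact local proximal steps.

### B. Machine Learning Task Model

Let $\hat F_c$ be the average loss of the devices in cluster $c$, and let $F=\sum_cq_c\hat F_c$.

**Assumption 1.** Each device loss is $\beta$-smooth. The function $F$ is $\mu$-strongly convex, with minimum $F^*$ at $w^*$, and $\|w^*\|\le D$.

**Assumption 2 (Gradient diversity [1]).** For all $c$ and $w$,
$$\|\nabla\hat F_c(w)-\nabla F(w)\|\le\delta+\zeta\|w-w^*\|.$$

**Assumption 3.** For some $\rho\in[0,\beta]$, each $\hat F_c$ is $\rho$-weakly convex, i.e., $\hat F_c+\frac\rho2\|\cdot\|^2$ is convex.

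Assumption 3 is automatic for $\rho=\beta$, which is the setting of [1]. Put $\kappa_\rho=1+\rho/\mu$ and
$$G(r)=\frac{\delta+\zeta r}{\mu r},\qquad \Psi(G)=\min\{G^2,\;G\kappa_\rho^{1/4},\;\sqrt\kappa\},\qquad \mathcal I=\int_\epsilon^D\Psi(G(r))\frac{dr}r .$$
For $G\ge1$, we have $\Psi=\min\{G^2,\sqrt\kappa\}$ if $\rho=\beta$, and $\Psi=\min\{G,\sqrt\kappa\}$ if $\rho=0$.

**Definition 1.** $K^*$ is the smallest worst-case expected number of aggregations with which a zero-respecting algorithm guarantees $\mathbb EF(\hat w)-F^*\le\mu\epsilon^2/2$. The algorithm knows the parameters. The worst case is over all dimensions and all losses satisfying Assumptions 1–3.

Throughout, $C$ and $c_0$ denote positive universal constants whose values may change.

### C. `SW-HF`: Scale-Wise Hybrid Federated Learning

*1) Overview and rationale.* There is one stage for each radius $r=D,D/2,\dots$ exceeding $\epsilon$. A stage receives $w_0$ with $\mathbb E\|w_0-w^*\|^2\le r^2$ and returns $w$ with
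$$\mathbb EF(w)-F^*\le\mu r^2/8.\tag{1}$$
By strong convexity, $w$ is a valid input at radius $r/2$. With $G=G(r)$, the stage uses Mode 1, 2 or 3 according to which term of $\Psi(G)$ is smallest, preferring the earlier mode in a tie.

*2) Procedure.* Given weights $a_k$, write $A_k=\sum_{i\le k}a_i$. Starting from $x_0=z_0$, every mode uses
$$y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k.\tag{2}$$
For a convex $L$-smooth $f$ and a closed convex set $Q$, the *accelerated gradient routine* `AG` takes $a_k=k/(4L)$ and
$$z_k=\Pi_Q\big(z_{k-1}-a_k(\nabla f(y_k)+\xi_k)\big),\qquad x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k .$$
Here $\xi_k$ is a gradient error. Unless stated otherwise, $Q$ is the whole space and $z_0=w_0$.

**Mode 1 (local proposals).** Set $H=5G$, $n=\lceil512H^2\rceil$, $\lambda=\mu n^2/32$ and $a_k=k/(2\lambda)$. For $k\le n$, cluster 1 finds $x_k$ with
$$\|\nabla\hat F_1(x_k)+\lambda(x_k-y_k)\|\le\mu Gr.\tag{3}$$
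Two aggregations distribute $x_k$ and compute $\nabla F(x_k)$. Then $z_k=z_{k-1}-a_k\nabla F(x_k)$. The output is $x_n$.

**Mode 2 (debiased proximal consensus).** Set $\lambda=2(\rho+\mu)$. For a center $y$, let
$$\phi_c=\hat F_c+\tfrac\lambda2\|\cdot-y\|^2,\qquad\phi=\sum_cq_c\phi_c .$$
Denote the minimizer of $\phi$ by $p(y)$ and its minimum by $F_\lambda(y)$. The Moreau envelope $F_\lambda$ is convex and $\lambda$-smooth, has minimum $F^*$ at $w^*$, and has gradient $\lambda(y-p(y))$.

To approximate $p(y)$, run $m$ steps of `AG` from $u=0$ on
$$\Gamma(u)=\sum_cq_c\phi_c^*(u_c),\qquad Q=\Big\{u:\sum_cq_cu_c=0\Big\}.$$
Here $\phi_c^*$ is the convex conjugate, $\|u\|^2=\sum_cq_c\|u_c\|^2$, and $L=2/\lambda$. At the $k$th query point $u$, cluster $c$ computes
$$x_{c,k}=\arg\min_x\{\phi_c(x)-\langle u_c,x\rangle\}.$$
The projection onto $Q$ takes one aggregation. Put $\bar x_c=A_m^{-1}\sum_ka_kx_{c,k}$ and $p_m(y)=\sum_cq_c\bar x_c$.

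To remove the bias of $p_m$, draw $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$ and set
$$\hat p(y)=p_m(y)+\tfrac{3^J}2\big(p_{2^Jm}(y)-p_{2^{J-1}m}(y)\big).\tag{4}$$

The stage runs $n=\lceil\sqrt{128\lambda/\mu}\rceil$ steps of `AG` on $F_\lambda$. It uses the gradient estimates $\lambda(y_k-\hat p(y_k))$, with a fresh $J$ each time and $m=\lceil CG/\sqrt n\rceil$. The output is $p_{\lceil CG\rceil}(x_n)$.

**Mode 3 (global gradients).** Run $\lceil\sqrt{32\kappa}\rceil$ steps of `AG` on $F$, with one aggregation per step.

## III. Convergence Analysis of `SW-HF`

### A. Cost of One Stage

**Proposition 1.** If $G\ge1$ and $\|w_0-w^*\|\le r$, Mode 1 achieves (1) with $O(G^2)$ aggregations. For any $H\ge1$, it achieves (1) with $O(H^2)$ aggregations if (3) is replaced by a local procedure ensuring
$$\|y_k-w^*\|\le2r\ \Longrightarrow\ \|\nabla F(x_k)+\lambda(x_k-y_k)\|\le\mu Hr.\tag{5}$$

*Proof.* See Appendix A. ∎

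**Proposition 2.** If $G\ge\kappa_\rho^{1/4}$, Mode 2 achieves (1) with $O(G\kappa_\rho^{1/4})$ aggregations in expectation.

*Proof.* See Appendix B. ∎

The fourth root comes from debiasing. Mode 2 takes $n\approx\sqrt{\kappa_\rho}$ outer steps. Its inner errors have mean zero and average out, so about $G/\sqrt n$ inner steps suffice for each.

### B. Total Number of Aggregations

**Theorem 1.** If $G(D)\ge1$ and $\epsilon\le D/2$, then `SW-HF` reaches the target accuracy with at most $C\mathcal I$ aggregations in expectation. Hence $K^*\le C\mathcal I$.

*Proof.* Since $G(r)$ does not decrease as $r$ shrinks, all Mode 1 stages come first. Their inputs are therefore deterministic, as Proposition 1 requires. Proposition 2 covers Mode 2. For Mode 3, Lemma 1 in the Appendix gives $F(x_n)-F^*\le4\beta\|w_0-w^*\|^2/n^2$, which implies (1).

Each stage thus costs $O(\Psi(G(r)))$. This quantity changes by a factor of at most four when $r$ is halved, so the sum is $O(\mathcal I)$. ∎

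## IV. Lower Bounds on Global Aggregations

### A. Three Hard Instances

Suppose that no cluster holds more than two thirds of the devices. The clusters can then be split into two *sides*, with total weights $a_+,a_-\in[1/3,2/3]$. Every device on side $\pm$ receives a single data point, with loss $F_\pm$.

Let $E_j\subset\mathbb R^n$ be the span of the first $j$ coordinates. Side $+$ *owns* the even indices and side $-$ the odd ones.

**Definition 2.** A pair $(F_+,F_-)$ is a *$(K,\gamma)$-chain* if:

1. $F=a_+F_++a_-F_-$ is 1-strongly convex and $\|w^*\|\le1$.
2. $\|\nabla F_+(w)-\nabla F_-(w)\|\le\gamma\min\{1,\|w-w^*\|\}$ for all $w$.
3. For $0\le j<n$, the gradient of the side that does not own $j$ maps $E_j$ into $E_j$.
4. $\operatorname{dist}(w^*,E_k)^2\ge\frac14e^{-8k/K}$ for $0\le k<n$.

**Proposition 3.** Let $K,K_0\ge8$ and $m\ge1$ be integers. The following chains exist in every dimension $n$, with $n$ a multiple of $m$ in (c).

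- (a) A $(K,C\sqrt K)$-chain of $CK^2$-smooth functions.
- (b) A $(K,CK)$-chain of convex, $CK^2$-smooth functions.
- (c) For $K=mK_0$, a $(K,Cm\sqrt{K_0\log K_0})$-chain of $17K_0^2$-weakly convex, $(Ke^{n/K})^C$-smooth functions.

*Proof.* See Appendix C. ∎

In (a), the sides share all links of the chain except isolated ones where the iterate falls to zero. In (b), each side holds alternate links throughout. This keeps the losses convex but increases their diversity. In (c), the sides alternate within blocks of length $m$. A common concave term lets them disagree substantially on only logarithmically many blocks, while the average remains convex.

### B. Optimality of `SW-HF`

**Theorem 2.** There is a universal $C_0$ with the following property. Suppose that $\max_cq_c\le2/3$ and that $G(D)$, $\kappa$ and $D/\epsilon$ are at least $C_0$.

(i) Under the assumptions of [1], i.e., for $\rho=\beta$,
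$$K^*=\Theta\Big(\int_\epsilon^D\min\{G(r)^2,\sqrt\kappa\}\frac{dr}r\Big).$$

(ii) For convex cluster losses, i.e., for $\rho=0$,
$$K^*=\Theta\Big(\int_\epsilon^D\min\{G(r),\sqrt\kappa\}\frac{dr}r\Big).$$

(iii) For every $\rho$, if also $\kappa\ge(G(\epsilon)D/\epsilon)^{C_0}$, then
$$\frac{c_0\,\mathcal I}{\sqrt{\log(2\kappa_\rho)}}\le K^*\le C\mathcal I .$$

*Proof.* See Appendix D. ∎

For example, when $\sqrt\kappa\ge G(\epsilon)^2$, part (i) reads
$$K^*=\Theta\Big(\frac{\delta^2}{\mu^2\epsilon^2}+\frac{\zeta^2}{\mu^2}\log\frac D\epsilon\Big).$$

## V. Controlling the D2D Rounds

### A. Accelerated Local Proposals

The local problem (3) may be non-convex. Its gradient is nevertheless close to that of a strongly convex function, which permits acceleration.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $G(D)\ge1$ and $\epsilon\le D/2$. A deterministic variant of `SW-HF` reaches $F(\hat w)-F^*\le\mu\epsilon^2/2$ using
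$$O\Big(\log^2(2\kappa)\int_\epsilon^D\min\{G(r)^2,\sqrt\kappa\}\frac{dr}r\Big)$$
aggregations and $O(\Delta\sqrt\kappa\log(2\kappa)\log(D/\epsilon))$ D2D rounds.

*Proof.* See Appendix E. ∎

### B. Main Takeaways

Under the assumptions of [1], local cooperation improves on one accelerated gradient step per aggregation only while $G\lesssim\kappa^{1/4}$. Beyond that point, no amount of D2D communication reduces the worst-case order of the number of aggregations. Convex cluster losses extend the useful range to $G\lesssim\kappa^{1/2}$.

By Theorem 3, the savings under the assumptions of [1] require at most a logarithmic factor more D2D rounds than Mode 3 alone.

## VI. Conclusion and Future Work

We determined the optimal number of global aggregations under the gradient diversity of [1], with and without local convexity. We also identified a fourth-root dependence on local non-convexity.

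Three questions remain. Theorem 2(iii) loses a square root of a logarithm and requires polynomially large $\kappa$, so the transition from the fourth-root regime to $\sqrt\kappa$ is not settled. Our lower bounds are proved only for zero-respecting algorithms. Finally, limiting the number of stochastic gradients may increase the number of aggregations required.

## Preliminaries for the Proofs

At radius $r$, the diversity bound satisfies
$$\delta+\zeta\|w-w^*\|\le\mu G\max\{r,\|w-w^*\|\}.\tag{6}$$
We also use the following standard estimate, in the form of [13].

**Lemma 1.** Let $l_k(u)=f(y_k)+\langle\nabla f(y_k),u-y_k\rangle$. For $z_0,u\in Q$, the iterates of `AG` satisfy
$$A_nf(x_n)+\tfrac12\|z_n-u\|^2\le\tfrac12\|z_0-u\|^2+\sum_{k\le n}\big(a_kl_k(u)+a_k\langle\xi_k,u-z_{k-1}\rangle+a_k^2\|\xi_k\|^2\big),$$
where $A_n\ge n^2/(8L)$.

*Proof.* Put $d_k=z_k-z_{k-1}$. Smoothness, convexity and $2La_k^2\le A_k$ give
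$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kl_k(z_k)+\tfrac14\|d_k\|^2.$$
The projection gives
$$a_k\langle\nabla f(y_k)+\xi_k,z_k-u\rangle\le\tfrac12\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|d_k\|^2\big).$$
Add these inequalities, use $-a_k\langle\xi_k,d_k\rangle\le a_k^2\|\xi_k\|^2+\frac14\|d_k\|^2$, and sum over $k$. ∎

## Appendix A: Proof of Proposition 1

Let $v_k=\nabla F(x_k)$ and $e_k=v_k+\lambda(x_k-y_k)$. Since $\langle v_k,x_k-w^*\rangle\ge0$,
$$\|x_k-w^*\|\le\|y_k-w^*\|+\|e_k\|/\lambda.\tag{7}$$

**(Part I) The local step.** We have $\lambda\ge4\mu G>\zeta$. Integrating Assumption 2 along rays from $w^*$ shows that $\hat F_1+\frac\lambda2\|\cdot-y_k\|^2$ is bounded below. Gradient descent therefore reaches (3) in finitely many steps.

Suppose $\|y_k-w^*\|\le2r$, and put $d=\max\{r,\|x_k-w^*\|\}$. By (3) and (6), $\|e_k\|\le\mu G(r+d)\le\lambda d/2$. Then (7) gives $d\le4r$, so (5) holds with $H=5G$.

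**(Part II) The outer iteration.** Let $V_k=A_k(F(x_k)-F^*)+\frac12\|z_k-w^*\|^2$. Convexity and (2) give
$$A_{k-1}F(x_{k-1})+a_kF^*\ge A_kF(x_k)+\langle v_k,A_k(y_k-x_k)+a_k(w^*-z_{k-1})\rangle.$$
Expanding $\|z_k-w^*\|^2$ and using $\lambda a_k^2\le A_k$, we get
$$V_k-V_{k-1}\le A_k\langle v_k,x_k-y_k\rangle+\frac{a_k^2}2\|v_k\|^2\le\frac{A_k}{2\lambda}\|e_k\|^2.$$
Note that $8/\mu\le A_n\le16/\mu$. Whenever $\|e_k\|\le\mu Hr$, the increase of $V_k$ is at most $256H^2r^2/n^2\le r^2/(2n)$, and $\|e_k\|/\lambda\le r/(16n)$.

By induction using (5) and (7),
$$V_k\le\frac{r^2}2\Big(1+\frac kn\Big),\qquad\|x_k-w^*\|\le\sqrt2\,r+\frac{kr}{16n}.$$
Indeed, these bounds give $\|z_k-w^*\|\le\sqrt2\,r$. Hence $y_{k+1}$ obeys the bound stated for $x_k$, and (5) applies again. Finally, $F(x_n)-F^*\le r^2/A_n\le\mu r^2/8$, after $2n$ aggregations. ∎

## Appendix B: Proof of Proposition 2

**(Part I) The inner iteration.** Fix $y$, and put $p=p(y)$ and $g=\delta+\zeta\|y-w^*\|$. We claim that
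$$\|p_m(y)-p\|\le\frac{6g}{\lambda m},\tag{8}$$
$$F(p_m(y))\le F_\lambda(y)+\frac{Cg^2}{\lambda m^2}\quad\text{if }m\ge\zeta/\lambda.\tag{9}$$

Each $\phi_c$ is $\lambda/2$-strongly convex, so $\Gamma$ is $2/\lambda$-smooth and $A:=A_m\ge\lambda m^2/16$. Write $\bar x=p_m(y)$ and
$$V^2=\sum_cq_c\|\bar x_c-\bar x\|^2,\qquad W^2=\sum_cq_c\|\bar x_c-p\|^2.$$
On $Q$ we have $\Gamma\ge-\phi(p)$. The linearizations of $\Gamma$ are $l_k(u)=\sum_cq_c(\langle u_c,x_{c,k}\rangle-\phi_c(x_{c,k}))$. Apply Lemma 1 with $u_c=-A(\bar x_c-\bar x)$, followed by Jensen's inequality. This gives
$$\sum_cq_c\phi_c(\bar x_c)\le\phi(p)-\tfrac A2V^2.\tag{10}$$

Let $h_c=\hat F_c-F$, so that $\sum_cq_ch_c=0$ and $\nabla\phi_c(p)=\nabla h_c(p)$. The proximal map is nonexpansive and fixes $w^*$. Thus $\|\nabla h_c(x)\|\le g+\zeta\|x-p\|$ for every $x$.

By strong convexity, the left side of (10) is at least $\phi(p)-gV+\lambda W^2/4$. Therefore
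$$\lambda W^2/4\le gV-AV^2/2\le g^2/(2A).$$
Since $\|\bar x-p\|\le W\le6g/(\lambda m)$, this proves (8).

Next, convexity of $\phi$, (10) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\phi(\bar x)&\le\sum_cq_c\phi_c(\bar x_c)-\sum_cq_c\big(h_c(\bar x_c)-h_c(\bar x)\big)\\&\le\phi(p)-\tfrac A2V^2+(g+2\zeta W)V\le\phi(p)+\frac{(g+2\zeta W)^2}{2A}.\end{aligned}$$
If $m\ge\zeta/\lambda$, then $\zeta W\le6g$. As $F\le\phi$, (9) follows.

**(Part II) The outer iteration.** By (8), the series for the mean of (4) converges absolutely and telescopes to $p(y)$. Conditionally on the past, the gradient error therefore has mean zero and second moment at most
$$\frac{Cg^2}{m^2}\sum_{j\ge1}(3/4)^j\le\frac{Cg^2}{m^2}.$$
The expected cost of (4) is $O(m\sum_j(2/3)^j)=O(m)$ aggregations.

From here on, $a_k$ and $A_k$ are the outer weights. Suppose that $\mathbb E\|z_i-w^*\|^2\le2r^2$ for all $i<k$. The points $y_1,\dots,y_k$ are fixed convex combinations of these $z_i$, so they obey the same bound. By (6), $\mathbb E\|\xi_i\|^2\le C\mu^2G^2r^2/m^2$ for $i\le k$. Also,
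$$\sum_{i\le n}a_i^2\le\frac{n^3}{16\lambda^2}\le\frac C{\mu^2n}.$$
Lemma 1 with $u=w^*$ now gives
$$\mathbb E\Big[A_k(F_\lambda(x_k)-F^*)+\tfrac12\|z_k-w^*\|^2\Big]\le\frac{r^2}2+\frac{CG^2r^2}{nm^2}\le r^2,$$
provided the constant in $m$ is large enough. This closes the induction. It also yields $\mathbb EF_\lambda(x_n)-F^*\le\mu r^2/16$ and $\mathbb E\|x_n-w^*\|^2\le2r^2$.

Since $G\ge\zeta/\lambda$, (9) applies to the final $\lceil CG\rceil$ inner steps. They add at most $\mu r^2/16$ to the expected loss, which proves (1). The expected total cost is $O(nm+G)=O(G\sqrt n+n)=O(G\kappa_\rho^{1/4})$. ∎

## Appendix C: Proof of Proposition 3

Each construction has masses $\nu_j>0$ and normalized coordinates $y_j=w_j/\sqrt{\nu_j}$, with $y_0=1$. The minimizer will be $y\equiv1$. Thus $\operatorname{dist}(w^*,E_k)^2=T_k:=\sum_{j>k}\nu_j$.

For (a) and (b), put $t=1/K$, $\omega_j=(1-2t)^j$, and
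$$\nu_j=t\omega_{j-1}\quad(j<n),\qquad\nu_n=(1-t)\omega_{n-1}.$$
Then $\omega_k/2\le T_k\le\omega_k$ for $k<n$. This gives $\|w^*\|\le1$ and condition 4.

### Part I: Construction (a)

Let $\psi$ vanish on $(-\infty,t/2]$. Let its derivative rise linearly from 0 to 1 on $[t/2,t]$ and equal 1 afterwards. Define
$$F(w)=\tfrac12\|w\|^2+\sum_{j<n}\omega_j\psi\big(y_j-(1-t)y_{j+1}\big).$$
This function is 1-strongly convex and $CK^2$-smooth. By the choice of masses, its gradient vanishes at $y\equiv1$.

Fix a smooth function $\theta$ equal to 1 on $[0,1/10]$ and to 0 on $[1/5,\infty)$. With $W_j=\{j+1,\dots,\min(j+K,n)\}$, set
$$H_j=\theta(\|y_{W_j}\|/t)\,\big[\psi(y_j-(1-t)y_{j+1})-\psi(y_j)\big],$$
$$F_\pm=F+\sum_{j<n}b_j^\pm\omega_jH_j .$$
Here $b_j^\pm=a_\mp/a_\pm\le2$ for the owner of $j$, and $b_j^\pm=-1$ for the other side. The weighted average of $F_\pm$ is $F$.

*Condition 3.* Let $w\in E_j$, and consider the side that does not own $j$. Near $w$, its two terms of index $j$ sum to $\omega_j\psi(y_j)$, and all terms of larger index vanish. The remaining terms depend on coordinates beyond $j$ only through their squares. Hence its gradient lies in $E_j$.

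*Smoothness.* Call $j$ *active* at $w$ if $\|y_{W_j}\|\le t/5$ and $y_j\ge3t/10$. If $j$ is not active, $H_j$ vanishes near $w$. Active indices differ by more than $K$, so their terms involve disjoint coordinates.

On the support of the gate, the bracket in $H_j$ is at most $t/5$ in absolute value. In the $y$ coordinates, $\nabla H_j$ is therefore bounded by $C$ and is $C/t$-Lipschitz. All masses involved in $H_j$ are at least $t\omega_j/16$. In the $w$ coordinates, $\omega_jH_j$ is thus $CK^2$-smooth, with squared gradient norm at most $CK\omega_j$. It follows that $F_\pm$ are $CK^2$-smooth.

*Condition 2.* If no index is active, the two gradients agree. Otherwise, let $j_0$ be the first active index. The active weights decrease geometrically, with ratio at most $e^{-2}$. Hence
$$\|\nabla F_+(w)-\nabla F_-(w)\|^2\le CK\omega_{j_0}.$$
Finally, $\omega_{j_0}\le1$ and $\|w-w^*\|^2\ge\frac12\sum_{i\in W_{j_0}}\nu_i\ge c_0\omega_{j_0}$.

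### Part II: Extension from a Simplex

Let $\mathcal C=\{w:1\ge y_1\ge\dots\ge y_n\ge0\}$, and let $w^*$ be its vertex $y\equiv1$. When $T_0\le1$, all points of $\mathcal C$ lie within distance 1 of $w^*$. Denote by $\mathbf 1_{(j,l]}$ the direction that raises $y_{j+1},\dots,y_l$ at unit rate.

**Lemma 2.** Let $T_0\le1$, let $\Phi_\pm$ be smooth near $\mathcal C$, and put $\Phi=a_+\Phi_++a_-\Phi_-$. Suppose that on $\mathcal C$:

- (H1) $\nabla^2\Phi\succeq2I$ and $\nabla^2\Phi_\pm\succeq-\rho_0I$.
- (H2) $w^*$ minimizes $\Phi$, and $\|\nabla\Phi_+(x)-\nabla\Phi_-(x)\|\le\gamma\|x-w^*\|$.
- (H3) At each point of $\mathcal C\cap E_j$, the function of the side not owning $j$ has nonnegative derivative along every $\mathbf 1_{(j,l]}$.

Let $L_0\ge1$ bound $\|\nabla^2\Phi_\pm\|$ on $\mathcal C$, and let $L_1$ be a Lipschitz constant of these Hessians. For $\Lambda=4(1+\rho_0+L_0^2+\gamma L_1)$, the functions
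$$F_\pm(w)=\min_{x\in\mathcal C}\Big\{\Phi_\pm(x)+\frac\Lambda2\|x-w\|^2\Big\}$$
are $\Lambda$-smooth and $(\rho_0+1)$-weakly convex. They satisfy conditions 1–3 of Definition 2, with minimizer $w^*$ and constant $4\gamma$. If $\Phi_\pm$ are convex quadratics, then $\Lambda=L_0$ suffices and $F_\pm$ are convex.

*Proof.* The objectives being minimized are $\Lambda/2$-strongly convex on $\mathcal C$. Their minimizers $p_\pm(w)$ are therefore unique, and $\nabla F_\pm(w)=\Lambda(w-p_\pm(w))$.

Comparing optimality conditions shows that $p_\pm$ are 2-Lipschitz and that
$$\Lambda\|p_+-p_-\|\le2\|\nabla\Phi_+(p_+)-\nabla\Phi_-(p_+)\|\le2\gamma\|p_+-w^*\|.\tag{11}$$
By (H2), $\nabla\Phi_\pm(w^*)=\nabla\Phi(w^*)$, so $p_\pm(w^*)=w^*$. Hence $\nabla F_\pm(w^*)=0$, and (11) gives condition 2.

For condition 3, let $w\in E_j$, and let $p$ minimize the non-owner's objective over $\mathcal C\cap E_j$. Any $x\in\mathcal C$ is the sum of its truncation $x'\in\mathcal C\cap E_j$ and a nonnegative combination $x''$ of the directions $\mathbf 1_{(j,l]}$. The derivative of the objective at $p$ along $x'-p$ is nonnegative by optimality. Its derivative along $x''$ is nonnegative by (H3), because $x''\perp p-w$. Thus $p$ is the minimizer over $\mathcal C$, and the gradient $\Lambda(w-p)$ lies in $E_j$.

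It remains to bound the curvature. Put $v=w'-w$ and $u_\pm=p_\pm(w')-p_\pm(w)$. Let $M_\pm$ be the average Hessian of $\Phi_\pm$ on the segment from $p_\pm(w)$ to $p_\pm(w')$. The optimality conditions give $\Lambda\langle v-u_\pm,u_\pm\rangle\ge u_\pm^\top M_\pm u_\pm$. In particular $\langle v,u_\pm\rangle\ge0$, and so
$$\Lambda\|v\|^2\ge\langle\nabla F_\pm(w')-\nabla F_\pm(w),v\rangle\ge\Lambda\|v-u_\pm\|^2+u_\pm^\top M_\pm u_\pm.\tag{12}$$
Completing the square bounds the right side below by
$$v^\top M_\pm v-\frac{L_0^2}{\Lambda-L_0}\|v\|^2\ge v^\top M_\pm v-\tfrac13\|v\|^2.$$
This proves weak convexity and, with the upper bound in (12), smoothness.

By (11), the two segments are pointwise within $2\gamma/\Lambda$ of each other. Thus
$$a_+M_++a_-M_-\succeq(2-2\gamma L_1/\Lambda)I\succeq\tfrac32I,$$
which proves condition 1. For convex quadratics and $\Lambda=L_0$, the matrices $M_\pm$ are constant and the right side of (12) is at least $\frac12v^\top M_\pm v$. The last assertion follows. ∎

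### Part III: Construction (b)

Let $\pi_j=y_j-y_{j+1}$, which is nonnegative on $\mathcal C$. Let $S_j^\pm$ be the sum of $\pi_l$ over the indices $l<j$ owned by side $\pm$. Then $S_j^++S_j^-=1-y_j$. Define
$$\Phi_\pm=6\sum_{j=1}^n\nu_j(S_j^\pm)^2.$$
These are convex quadratics minimized at $w^*$. Since $a_+u^2+a_-v^2\ge(u+v)^2/6$, (H1) holds with $\rho_0=0$. Along $\mathbf 1_{(j,l]}$, only $\pi_j$ decreases. The non-owner's sums $S_i^\pm$ are nonnegative and do not decrease, which gives (H3).

The Jacobian of $w\mapsto(\sqrt{\nu_j}S_j^\pm)_j$ is lower triangular, with entries bounded by $\sqrt{\nu_j/\nu_i}$. Its first $n-1$ rows have operator norm at most $\sum_{d\ge0}(1-2t)^{d/2}\le K$. Its last row has squared norm at most $1+1/(2t^2)\le K^2$. The whole Jacobian thus has norm at most $2K$, and we may take $L_0=48K^2$.

On $\mathcal C$ we have $0\le S_j^\pm\le1-y_j$. Therefore $\|\nabla\Phi_\pm(w)\|\le24K\|w-w^*\|$, which gives (H2). Lemma 2 now proves (b).

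### Part IV: Construction (c)

Put $t=1/K_0$, $n=Bm$ and $\omega_b=(1-4t)^b$. For $0\le b<B$, assign masses as follows:

- Each coordinate in $(bm,(b+1)m]$ receives $t\omega_b/m$.
- Coordinate $(b+1)m$ receives a further $t\omega_b$.

Finally, add $\omega_B/2$ to the mass of coordinate $n$. For $bm\le k<(b+1)m$, we then have $\omega_{b+1}/2\le T_k\le T_{bm}=\omega_b/2$. This gives $T_0\le1$ and condition 4.

Write $X_b=y_{bm}$, $s_b=X_b-X_{b+1}$ and $Z_b=X_b+t$. Let $P_b^\pm$ be the sum of $\pi_j$ over the indices $bm\le j<(b+1)m$ owned by side $\pm$. Thus $P_b^++P_b^-=s_b$. With $\psi(u)=u-t\log(1+u/t)$, define
$$\Phi_\pm=\|w\|^2+4\sum_{b<B}\omega_b\Big[\psi\big(X_b-(1-t)X_{b+1}\big)-\frac{s_b^2}{2Z_b}+\frac{3(P_b^\pm)^2}{Z_b}\Big].$$
These functions are smooth near $\mathcal C$, and $\psi$ is convex with $\psi'(u)=u/(u+t)$.

*(H1).* The quadratic form $3a_+u^2+3a_-v^2-(u+v)^2/2$ is positive semidefinite. Such a form divided by a positive affine function is convex. Hence $\nabla^2\Phi\succeq2I$.

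The only concave terms of $\Phi_\pm$ are the multiples of $-s_b^2/(2Z_b)$. Along a direction indicated by dots, the second derivative of $s_b^2/(2Z_b)$ is
$$\frac{\big((1-s_b/Z_b)\dot X_b-\dot X_{b+1}\big)^2}{Z_b}\le\frac2t\big(\dot X_b^2+\dot X_{b+1}^2\big).$$
The coordinates involved have mass at least $t\omega_b$, and each belongs to at most two blocks. So $\rho_0=16K_0^2$ suffices.

*(H3).* Let $w\in\mathcal C\cap E_j$ with $bm\le j<(b+1)m$, and move along $\mathbf 1_{(j,l]}$. Earlier blocks do not change. Later blocks and $\|w\|^2$ have zero derivative. In block $b$, $X_b$ is fixed, and neither $X_{b+1}$ nor the non-owner's $P_b^\pm$ decreases. At $X_{b+1}=0$, the first two terms in the bracket have $X_{b+1}$-derivative
$$-(1-t)X_b/Z_b+X_b/Z_b\ge0.$$

*(H2), the minimizer.* At $w^*$, both fractions have zero gradient, and $\psi'(t)=1/2$. The feasible directions are generated by the vectors $-\mathbf 1_{(j,n]}$. For $j$ in block $b$, the derivative of $\Phi$ along this vector is
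$$-2T_j+2\Big[(1-t)\omega_b-t\sum_{b<b'<B}\omega_{b'}\Big]\ge-\omega_b+\tfrac32\omega_b>0.$$

*(H2), the diversity.* We have
$$\Phi_+-\Phi_-=12\sum_b\omega_b\,\frac{s_b(P_b^+-P_b^-)}{Z_b}.$$
On $\mathcal C$, $|P_b^+-P_b^-|\le s_b\le Z_b$. Every partial derivative of the $b$th fraction in the $y$ coordinates is therefore at most $4s_b/Z_b$ in absolute value. That fraction involves at most $m+1$ coordinates, each of mass at least $t\omega_b/m$. Hence
$$\|\nabla\Phi_+-\nabla\Phi_-\|^2\le\frac{Cm^2}t\sum_b\omega_b(s_b/Z_b)^2.\tag{13}$$

Put $e_b=1-X_b$. If $X_b\ge1/2$, then $(s_b/Z_b)^2\le4(e_{b+1}^2-e_b^2)$. Summation by parts bounds the contribution of these blocks to the sum by
$$4\Big(\sum_{b<B}4t\omega_be_{b+1}^2+\omega_Be_B^2\Big)\le16\|w-w^*\|^2.$$

If there are other blocks, let $b_0$ be the first. We have $(s_b/Z_b)^2\le s_b/Z_b\le\log(Z_b/Z_{b+1})$, so these blocks contribute at most $\omega_{b_0}\log(1/t)$. Monotonicity of $y$ gives $\|w-w^*\|^2\ge T_{b_0m}/4=\omega_{b_0}/8$. Thus (13) yields (H2) with $\gamma=Cm\sqrt{K_0\log K_0}$.

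Finally, the derivatives of each block up to order three are at most $K^C$ in the $y$ coordinates. All masses are at least $e^{-8n/K}/K$. Therefore $L_0,L_1\le(Ke^{n/K})^C$, and Lemma 2 proves (c). ∎

## Appendix D: Proof of Theorem 2

The upper bounds follow from Theorem 1.

**(Part I) From chains to aggregations.** Fix $R\in[C_0\epsilon,D]$ and a $(K,\gamma)$-chain with $\gamma\le G(R)$. Give the two sides the losses $\mu R^2F_\pm(w/R)$. The minimizer has norm at most $R$. The gradient diversity is at most
$$\mu G(R)\min\{R,\|w-w^*\|\}\le\delta+\zeta\|w-w^*\|.$$

Suppose all known coordinates lie in $E_j$. By condition 3, the non-owner of $j$ cannot leave $E_j$ by local work. The owner of $j$ does not own $j+1$, so it cannot leave $E_{j+1}$. After $k$ aggregations, the server's output therefore lies in $E_k$.

Let $k_0=\lfloor\frac K8\log\frac{R^2}{16\epsilon^2}\rfloor$, and take the smallest admissible dimension $n>k_0$. By condition 4, any output after at most $k_0$ aggregations has squared distance at least $4\epsilon^2$ from $w^*$. The target accuracy implies $\mathbb E\|\hat w-w^*\|^2\le\epsilon^2$. So the algorithm uses more than $k_0$ aggregations with probability at least $3/4$. Whenever the chain meets the smoothness and weak convexity constraints, we obtain
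$$K^*\ge c_0K\log(R/\epsilon).\tag{14}$$

**(Part II) Choosing the chain.** Put $G=G(R)\ge C_0$. For (i), Proposition 3(a) allows $K\ge c_0\min\{G^2,\sqrt\kappa\}$. For (ii), Proposition 3(b) allows $K\ge c_0\min\{G,\sqrt\kappa\}$. In both cases, $K\ge c_0\Psi(G)$.

For (iii), let $\ell=\log(2\kappa_\rho)$ and let $C_1$ be a large constant. There are three cases.

- If $\kappa_\rho\le C_1$, construction (b) gives $K\ge c_0\Psi(G)$.
- If $\kappa_\rho>C_1$ and $G\ge C_1\kappa_\rho^{1/4}\sqrt\ell$, use (c) with $K_0=\lfloor\sqrt{\rho/(17\mu)}\rfloor$ and $m=\lfloor c_0G/\sqrt{K_0\ell}\rfloor\ge1$. Then $K\ge c_0G\kappa_\rho^{1/4}/\sqrt\ell$. Since $K\le G^2$ and $e^{n/K}\le eR/\epsilon$, the hypothesis on $\kappa$ ensures $\beta$-smoothness.
- Otherwise, use (a) with $K=\lfloor c_0\min\{G^2,\sqrt{\kappa_\rho}\}\rfloor$. The scaled losses are $\rho$-smooth and hence $\rho$-weakly convex. In this case $\sqrt{\kappa_\rho}\ge G\kappa_\rho^{1/4}/(C_1\sqrt\ell)$.

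Each case gives $K\ge c_0\Psi(G)/\sqrt\ell$.

**(Part III) Choosing the radius.** By (14), it remains to show that
$$\mathcal I\le C\max_{C_0\epsilon\le R\le D}\Psi(G(R))\log(R/\epsilon).$$
The function $\Psi$ is nondecreasing, and $\Psi(sG)\le s^2\Psi(G)$ for $s\ge1$. Hence $\Psi(G(r))\le4\Psi(\zeta/\mu)+4f(r)$, where $f(r)=\Psi(\delta/(\mu r))$. The choice $R=D$ covers the integral of the first term.

If $\delta>0$, there is $r_0$ such that $f=\sqrt\kappa$ on $(0,r_0]$ and $rf(r)$ is nonincreasing on $[r_0,\infty)$. Let $R$ be the point of $[C_0\epsilon,D]$ nearest to $r_0$. Then $\int_R^Df(r)\,dr/r\le f(R)$ and $f(\epsilon)\le C_0^2f(R)$. Consequently,
$$\int_\epsilon^Df(r)\frac{dr}r\le Cf(R)\log(R/\epsilon)\le C\Psi(G(R))\log(R/\epsilon).\qquad∎$$

## Appendix E: Proof of Theorem 3

In each stage, put $H=1344\,G\log_2(2\kappa)$ and $n=\lceil512H^2\rceil$. If $n>\sqrt\kappa$, use Mode 3. Otherwise, use Mode 1, for which $\lambda=\mu n^2/32<\beta$. We show how cluster 1 achieves (5) with $O(\sqrt{\beta/\lambda}\log(2\kappa))$ gradient evaluations.

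**(Part I) Halving with inexact gradients.** Let $f$ be $\alpha$-strongly convex and $L$-smooth, with minimizer within distance $R$ of $v$. Run $s=\lceil8\sqrt{L/\alpha}\rceil$ steps of `AG` from $v$, on the ball of radius $R$ around $v$. If the gradient errors are at most $g\le\alpha R/64$, Lemma 1 bounds the optimality gap by
$$\frac{4LR^2}{s^2}+2Rg+\frac{sg^2}{4L}\le\frac{\alpha R^2}8 .$$
The output is therefore within $R/2$ of the minimizer.

**(Part II) Reducing the gradient norm.** Suppose $\|y_k-w^*\|\le2r$. Put
$$g=6\mu Gr,\qquad R_j=2^{1-j}r,\qquad\alpha_j=\max\{\lambda,64g/R_j\},$$
so that $\alpha_0=\lambda$. Starting from $v_0=y_k$, define
$$f_0=F+\tfrac\lambda2\|\cdot-v_0\|^2,\qquad f_j=f_{j-1}+\tfrac12(\alpha_j-\alpha_{j-1})\|\cdot-v_j\|^2.$$
Obtain $v_{j+1}$ by applying Part I to $f_j$, with center $v_j$ and radius $R_j$, using $\nabla\hat F_1$ in place of $\nabla F$.

Adding a quadratic centered at $v_j$ cannot move a minimizer farther from $v_j$. By induction, the minimizer of $f_j$ is thus within $R_j$ of $v_j$. All queries lie within $2r+\sum_jR_j\le6r$ of $w^*$, so (6) bounds their errors by $g$. Part I therefore applies at every step.

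Let $J$ be the first index with $\alpha_J\ge\beta$. Then $1\le J\le\log_2(2\kappa)$ and $\alpha_J=64g/R_J\le2\beta$. In particular, every $f_j$ with $j\le J$ is $3\beta$-smooth. Since $\|v_{J+1}-v_j\|\le2R_j$,
$$\|\nabla f_0(v_{J+1})\|\le\tfrac32\beta R_J+\sum_{j=1}^J2(\alpha_j-\alpha_{j-1})R_j\le(96+128J)g\le\mu Hr .$$
Thus $x_k=v_{J+1}$ satisfies (5), with the stated number of evaluations.

By Proposition 1 and the bound for Mode 3, a stage uses $O(\min\{H^2,\sqrt\kappa\})$ aggregations. It uses $O(\sqrt\kappa\log(2\kappa))$ gradient evaluations per cluster, because $n\sqrt{\beta/\lambda}=\sqrt{32\kappa}$. Each evaluation takes at most $2\Delta$ D2D rounds. Summing over the stages proves the theorem. ∎
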